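# The Finite-Time Price of Unimodal Thompson Sampling on Rank-One Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unimodal Thompson Sampling (UTS) is asymptotically optimal for Bernoulli rank-one bandits (Trinh et al., 2020), but its regret bound contains an unspecified additive constant. We determine this constant, up to universal factors, on $K\times K$ instances whose gaps are all small and of the same order $\Delta$. It is of order $K^2\ln(\min\{\gamma,K\})/\Delta$, where $\gamma$ is the leader exploration parameter. Thus, for every $\gamma$, UTS pays for a constant fraction of the whole matrix, and this cost dominates up to horizons exponential in $K$. The result also shows that forcing the leader helps: $\gamma=2$ improves on the original tuning, and on no forcing, by a factor of order exactly $\ln K$.

## 1. Introduction

We study how long an asymptotically optimal algorithm takes to benefit from a rank-one structure. In the model of Katariya et al. (2017a,b), a learner repeatedly shows one of $K$ items in one of $K$ positions. The click probability is the product of an item effect and a position effect. There are $K^2$ arms but only $2K$ parameters, so one hopes for regret that is linear in $K$.

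Formally, let $u,v\in[0,1]^K$. Arm $a=(i,j)$ gives independent Bernoulli rewards with mean $\mu_a=u_iv_j$. The best arm $k_\star=(i_\star,j_\star)$ is assumed unique. We write $\mu_\star$ for its mean and $\Delta_a=\mu_\star-\mu_a$ for the gaps. An algorithm $\mathcal A$ that pulls $A(t)$ in round $t$ has regret
$$R_\mu(T,\mathcal A)=\mathbb E\sum_{t\le T}\Delta_{A(t)}.$$
A *line* is a row or a column. The *cross* of an arm is the union of the two lines through it. Katariya et al. (2017a) showed that uniformly efficient algorithms have regret at least $(\kappa(\mu)-o(1))\ln T$, where
$$\kappa(\mu)=\sum_{a\ne k_\star\text{ in the cross of }k_\star}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu_\star)}$$
and $\mathrm{kl}$ is the Bernoulli relative entropy.

The UTS algorithm of Paladino et al. (2017) attains this rate. It runs Thompson Sampling in the cross of the empirical leader, and pulls an arm outright every $\gamma$-th time that arm leads.

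**Proposition 1** (Trinh et al., 2020). *Suppose that $u$ or $v$ has only positive entries. For every integer $\gamma\ge2$ and every $\epsilon>0$, there is a constant $C(\mu,\gamma,\epsilon)$ such that for all $T$,*
$$R_\mu(T,\mathrm{UTS}(\gamma))\le(1+\epsilon)\kappa(\mu)\ln T+C(\mu,\gamma,\epsilon).$$

The constant hides the cost of all $(K-1)^2$ arms outside the optimal cross. It also hides the entire effect of $\gamma$. Trinh et al. observed in simulations that $\gamma=2$ works best, which their bound does not explain. How small can this constant be made, and how does it depend on $\gamma$?

**Contributions.** We answer both questions for instances whose gaps are all of the same small order $\Delta$, for which $\kappa(\mu)\le K/\Delta$.

Our main result is a lower bound of order $K^2\ln(\min\{\gamma,K\})/\Delta$ on the regret of UTS. The elimination algorithm Rank1ElimKL has regret $O(K\ln T/\Delta)$ on the same instances. Hence UTS can be worse than this earlier algorithm by a factor almost linear in $K$.

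We then prove Proposition 1 on these instances with a constant that matches the lower bound for every $\gamma$. To our knowledge, this gives the first proof that leader exploration reduces the regret of UTS.

**Outline.** Section 2 presents the instances and the algorithm. Section 3 states and proves the two bounds, with supporting lemmas proved in the appendices. Section 4 discusses earlier work.

## 2. Unimodal Thompson Sampling on Nearly Flat Matrices

### 2.1 The instances

**Definition 2.** $\Theta(K,\Delta)$ is the set of $K\times K$ rank-one instances with means in $[1/4,1/2]$ such that, in every line, the largest mean exceeds each of the others by an amount in $[\Delta,2\Delta]$.

An example is $u=v=(\frac12+2\Delta,\frac12,\dots,\frac12)$, which belongs to the benchmark family of Katariya et al. (2017b). On $\Theta(K,\Delta)$, every suboptimal arm has $\Delta\le\Delta_a\le4\Delta$, and Pinsker's inequality gives $\kappa(\mu)\le K/\Delta$. Throughout, we assume
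$$e^{-\sqrt K}\le\Delta\le(\ln K)^{-2}.\tag{1}$$

These instances are easy to learn. All entries of $u$ and $v$ are at least $1/4$, and the row and column gaps are at least $\Delta$. Theorem 1 of Katariya et al. (2017b) therefore gives, for a known horizon $T\ge5$,
$$R_\mu(T,\mathrm{Rank1ElimKL})=O(K\ln T/\Delta).\tag{2}$$

### 2.2 The algorithm

Let $\gamma\in\{2,3,\dots\}\cup\{\infty\}$. As in Trinh et al. (2020), $\mathrm{UTS}(\gamma)$ first pulls each arm once. In each round $t>K^2$, it selects a leader $L(t)$ with the largest empirical mean, breaking ties by any rule. It then proceeds in one of two ways.

- **Forced round.** If the number of rounds led by $L(t)$, including this one, is a multiple of $\gamma$, it pulls $L(t)$.
- **Sampling round.** Otherwise, it draws independent samples $\theta_a\sim\mathrm{Beta}(S_a+1,N_a-S_a+1)$ for the arms in the cross of $L(t)$, and pulls the arm with the largest sample. Here $N_a$ and $S_a$ count the past pulls and successes of $a$.

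The original tuning is $\gamma=2K-1$. When $\gamma=\infty$, no round is forced.

**Notation.** We draw the reward sequence of each arm in advance, and write $\hat\mu_{a,s}$ for the mean of its first $s$ terms. Let $N_a(t)$ be the number of pulls of $a$ before round $t$, and let $\hat\mu_a(t)=\hat\mu_{a,N_a(t)}$. Let $p_{a,s}(y)$ be the mass that the posterior of $a$ after $s$ observations puts on $(y,1]$.

The $\sigma$-field $\mathcal G_t$ contains all the reward sequences and everything that precedes the posterior samples of round $t$, including $L(t)$. Rounds are counted up to a fixed, arbitrary horizon $T$. The symbols $O(\cdot)$ and $\asymp$ hide only universal constants, and $K$ is always larger than a suitable universal constant. Finally, we set
$$g=\min\{\gamma,K\}.$$

## 3. Analysis of the Additive Term

### 3.1 Matching regret bounds

**Theorem 3.** *There are universal constants $c,C,K_0>0$ such that the following holds for all $K\ge K_0$, all $\Delta$ satisfying (1), all $\mu\in\Theta(K,\Delta)$ and all $\gamma\in\{2,3,\dots\}\cup\{\infty\}$.*

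*(a) For every $T\ge K^2\ln(g)/\Delta^2$,*
$$R_\mu(T,\mathrm{UTS}(\gamma))\ge c\,\frac{K^2\ln g}{\Delta}.$$

*(b) For every $T\ge1$ and $\epsilon\in(0,1]$,*
$$R_\mu(T,\mathrm{UTS}(\gamma))\le(1+\epsilon)\kappa(\mu)\ln T+C\,\frac{K^2\ln g}{\Delta}+C\,\frac{K}{\epsilon^3\Delta}.$$

**Corollary 4.** *In the setting of Theorem 3:*

1. *For $K^{-1/3}\le\epsilon\le1$, the smallest valid constant in Proposition 1 satisfies $C(\mu,\gamma,\epsilon)\asymp K^2\ln(g)/\Delta$.*
2. *For $K^2\ln(K)/\Delta^2\le T\le e^K$, we have $R_\mu(T,\mathrm{UTS}(\gamma))\asymp K^2\ln(g)/\Delta$.*
3. *For $K^2(\ln K)^5\le T\le e^{\sqrt K}$, some rank-one instance with means in $[1/4,1/2]$ has $R_\mu(T,\mathrm{UTS}(\gamma))\ge cK\sqrt{T\ln g}$.*

*Proof.* For the first claim, use (b), and use (a) at $T=\lceil K^2\ln(g)/\Delta^2\rceil$, where $\kappa(\mu)\ln T\le3K^{3/2}/\Delta$. For the second, note that $\kappa(\mu)\ln T\le K^2/\Delta$. For the third, apply (a) with $\Delta=K\sqrt{\ln(g)/T}$. ∎

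For example, take $\Delta=1/K$ and $T=K^5$. The regret of UTS is of order $K^3$ for $\gamma=2$, and of order $K^3\ln K$ for $\gamma=2K-1$ or $\gamma=\infty$. By (2), the regret of Rank1ElimKL is $O(K^2\ln K)$.

By the third claim, UTS with its original tuning even has a larger worst-case regret than MOSS (Audibert and Bubeck, 2009). That algorithm ignores the structure and guarantees $O(K\sqrt T)$.

### 3.2 Thompson Sampling balances each line

Both bounds rest on one fact: Thompson Sampling rarely pulls a heavily sampled arm while a typical arm in the same cross has few samples. The three lemmas below make this precise and are proved in Appendix B.

**Lemma 5.** *For each $t$, let an event $E_t$, an arm $b_t$, a threshold $y_t\in(0,1)$ and a set $\mathcal S_t$ of "saturated" arms be $\mathcal G_t$-measurable. Suppose that on $E_t$, round $t$ is a sampling round, $b_t$ lies in the cross of $L(t)$, and $p_{a,N_a(t)}(y_t)\le K^{-5}$ for all $a\in\mathcal S_t$. Put $p_t=p_{b_t,N_{b_t}(t)}(y_t)$ and*
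$$V=\sum_t\mathbb 1\{E_t,\,A(t)\in\mathcal S_t\},\qquad U=\sum_t\mathbb 1\{E_t,\,A(t)\notin\mathcal S_t\},$$
$$W=\sum_t\mathbb 1\{E_t,\,A(t)=b_t\}\Big(\frac1{p_t}-1\Big).$$
*Then $\mathbb EV\le2\,\mathbb EW+K^{-3}\,\mathbb EU$. The same holds conditionally on the reward sequences.*

Fix $B=10^6$. For an integer $n\ge\ln K$, put $z_n=\frac1{200}\sqrt{\ln(K)/n}$. Call an arm $b$ *$n$-regular* if
$$\sum_{s=1}^n\frac1{p_{b,s}(\mu_b+2z_n)}\le40\sqrt K\,n.$$
This property depends only on the reward sequence of $b$.

**Lemma 6.** *Each arm is $n$-regular with probability at least $1-24K^{-1/16}$.*

Call a sampling round *$n$-heavy* if the arm it pulls already has at least $Bn$ samples. Let $D_b(n)$ be the number of $n$-heavy rounds $t$ in which $b$ lies in the cross of $L(t)$ and $N_b(t)<n$.

**Lemma 7.** *Let $\ln K\le n\le10^{-6}\ln(K)/\Delta^2$. With probability at least $1-K^{-10}$, every $n$-regular arm $b$ has $D_b(n)<K^{3/4}n$.*

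### 3.3 Proof of Theorem 3(a)

Let $h=\mu_\star+\Delta$. Let $\tau$ be the first round $t>K^2$ such that $\hat\mu_a(t)\le h$ for all $a$. Before $\tau$, an accurately estimated best arm cannot be the leader. The next lemma, proved in Appendix C, shows that overestimates take a long time to correct.

**Lemma 8.** *There are universal $c_1,C_1>0$ such that for every arm $a$ and all integers $1\le n\le M$,*
$$\mathbb P\big(\hat\mu_{a,s}>h\text{ for all }n\le s\le M\big)\ge c_1\sqrt{n/M}\;e^{-C_1M\Delta^2}.$$

The idea is as follows. Once a line has $n$ samples per arm, correcting its overestimates costs about $\sqrt{nM}\gg n$ pulls per arm on average. By Lemma 7, UTS cannot supply these pulls without exploring whole lines further, which creates new overestimates. We show that this continues until a constant fraction of the matrix has been sampled of order $\ln(g)/\Delta^2$ times.

**Scales.** Fix an integer $\Lambda\ge2B$ with $c_1\sqrt\Lambda>1600B$. Then fix $c_2\in(0,10^{-6}]$ with $4\Lambda C_1c_2\le1/20$. Define
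$$n_0=1,\qquad n_r=4^{r-1}\lceil\ln K\rceil\quad(r\ge1),$$
and let $\bar r$ be the largest $r$ with $n_r\le c_2\ln(g)/\Delta^2$. By (1),
$$1\le\bar r\le2\sqrt K,\qquad n_{\bar r}\ge\frac{c_2\ln g}{4\Delta^2}.\tag{3}$$

For $0\le r<\bar r$, let
$$M_r=\frac{\Lambda n_{r+1}^2}{n_r},\qquad \pi_r=\frac{c_1}2\sqrt{\frac{n_r}{M_r}}\;g^{-1/20}.$$
We have $M_r\Delta^2\le4\Lambda c_2\ln g$. For $r\ge1$ this holds because $M_r=4\Lambda n_{r+1}$. For $r=0$ it holds because $M_0\Delta^2\le4\Lambda(\ln K)^{-2}$. Moreover, for large $K$,
$$M_r\ge2Bn_{r+1},\qquad\pi_r\ge24K^{-1/16},\qquad\pi_rM_r=\tfrac12c_1\sqrt\Lambda\,g^{-1/20}n_{r+1}.\tag{4}$$

Call an arm $a$ *$r$-stubborn* if $\hat\mu_{a,s}>h$ for all $n_r\le s\le M_r$ and, when $r\ge1$, it is also $n_r$-regular. By Lemmas 6 and 8, each arm is $r$-stubborn with probability at least $2\pi_r-24K^{-1/16}\ge\pi_r$. For a fixed $r$, these events are independent across arms.

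**A good event.** Let $\mathcal E$ be the event that the following three properties hold.

- **(E1)** Let $r<\bar r$, and let $I$ and $J$ be sets of rows and columns, one of size at least $K^{1/4}$ and the other of size at least $K/2$. Then $I\times J$ contains at least $\pi_r|I||J|/2$ arms that are $r$-stubborn.
- **(E2)** The conclusion of Lemma 7 holds for $n_1,\dots,n_{\bar r}$.
- **(E3)** At most $K^2/16$ arms fail to be $n_{\bar r}$-regular.

By Chernoff's bound and (4), a given triple $(r,I,J)$ violates (E1) with probability at most $e^{-\pi_r|I||J|/8}\le e^{-K^{19/16}}$. There are at most $\bar r4^K$ triples. Property (E2) fails with probability at most $\bar rK^{-10}$. By Markov's inequality, (E3) fails with probability at most $384K^{-1/16}$. Hence $\mathbb P(\mathcal E)\ge3/4$.

**Proposition 9.** *On $\mathcal E\cap\{\tau\le T\}$, at least $K^2/16$ arms satisfy $N_a(\tau)\ge n_{\bar r}$.*

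*Proof.* The argument is deterministic, and counts only rounds before $\tau$.

Define the *depth* $\rho(\lambda)$ of a line $\lambda$ as the largest $r\in\{1,\dots,\bar r\}$ such that at least $K^{3/4}n_r$ rounds were $n_r$-heavy and had their leader in $\lambda$. Set $\rho(\lambda)=0$ if there is no such $r$. We use two facts.

- **(F1)** If $\rho(\lambda)=r\ge1$, every $n_r$-regular arm $b\in\lambda$ has $N_b(\tau)\ge n_r$. Otherwise $D_b(n_r)\ge K^{3/4}n_r$, contrary to (E2). Also, every arm has $N_b(\tau)\ge n_0$.
- **(F2)** If $\rho(\lambda)=r<\bar r$, fewer than $K^{3/4}n_{r+1}$ rounds were $n_{r+1}$-heavy and had their leader in $\lambda$.

It suffices to show that at least $K/4$ lines have depth $\bar r$. Indeed, at least $K/8$ of them are then parallel and cover at least $K^2/8$ arms, so (F1) and (E3) give the result. Suppose instead that fewer than $K/4$ lines have depth $\bar r$.

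*Step 1: choosing a scale.* Let $w_s$ be the number of lines of depth $s$. Let $r_0$ be the least $s$ such that at least $K/2$ rows and at least $K/2$ columns have depth at most $s$. Then $r_0<\bar r$. By minimality, at least $K/2$ lines have depth at least $r_0$. So more than $K/4$ lines have depth in $[r_0,\bar r-1]$.

Put $\varphi_s=2^{r_0-s}K/16+2K^{1/4}$. By (3),
$$\sum_{s=r_0}^{\bar r-1}\varphi_s\le K/8+4K^{3/4}\le K/4.$$
Hence there is a least $r\in[r_0,\bar r-1]$ with $w_r\ge\varphi_r$.

For $r_0\le s<r$, we have $w_s<\varphi_s\le2^{r-s}w_r$. Therefore $\sum_{s=r_0}^rw_s4^{s-r}\le2w_r$. We also have $\sum_{s<r_0}w_s4^{s-r}\le2K\cdot4^{r_0-1-r}\le8w_r$. Since $n_{s+1}=4^{s-r}n_{r+1}$ for all $s\ge0$,
$$Z:=\sum_{\lambda:\,\rho(\lambda)\le r}n_{\rho(\lambda)+1}\le10\,w_rn_{r+1}.\tag{5}$$

Let $I$ and $J$ be the sets of rows and columns of depth at most $r$. Both have size at least $K/2$. Let $Q$ be the number of pulls of arms in $I\times J$ made when the arm already had at least $Bn_{r+1}$ samples. We bound $Q$ in two incompatible ways.

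*Step 2: many such pulls are needed.* By symmetry, assume that the set $I'$ of rows of depth exactly $r$ has size at least $w_r/2\ge K^{1/4}$. By (E1), $I'\times J$ contains at least $\pi_rw_rK/8$ arms that are $r$-stubborn.

Each of these arms has $N_a(\tau)\ge n_r$ by (F1). Since $\hat\mu_a(\tau)\le h$, stubbornness forces $N_a(\tau)>M_r$. The arm thus contributes at least $M_r/2$ to $Q$. By (4),
$$Q\ge\frac{\pi_rM_rw_rK}{16}=\frac{c_1\sqrt\Lambda}{32}\,g^{-1/20}\,Kw_rn_{r+1}.\tag{6}$$

*Step 3: few such pulls are made.* Consider a sampling round counted by $Q$. The pulled arm shares a line $\lambda$ with the leader, and $\rho(\lambda)\le r$ because that arm is in $I\times J$. The round is therefore $n_{\rho(\lambda)+1}$-heavy. By (F2), there are at most $K^{3/4}Z$ such rounds.

A forced round counted by $Q$ has its leader in $I\times J$. The number of these rounds is at most $1/(\gamma-1)$ times the number of sampling rounds with leader in $I\times J$.

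In any sampling round with leader in $I\times J$, the pulled arm again shares with the leader a line $\lambda$ of depth at most $r$. Either the round is $n_{\rho(\lambda)+1}$-heavy, or it pulls one of the $K$ arms of $\lambda$ while that arm has fewer than $Bn_{\rho(\lambda)+1}$ samples. So there are at most $(K^{3/4}+BK)Z\le2BKZ$ such sampling rounds. Using (5),
$$Q\le KZ\Big(K^{-1/4}+\frac{4B}{\gamma}\Big)\le50B\,g^{-1/4}\,Kw_rn_{r+1}.$$
This contradicts (6), because $c_1\sqrt\Lambda>1600B$. ∎

**From Proposition 9 to the regret.** Let $T\ge K^2\ln(g)/\Delta^2$, and let $Y$ be the number of suboptimal pulls. The regret is at least $\Delta\,\mathbb EY$.

If $\mathbb P(\tau\le T)\ge1/2$, Proposition 9 gives $\mathbb EY\ge\frac14(K^2/16-1)n_{\bar r}$, and (3) concludes.

Suppose now that $\mathbb P(\tau>T)>1/2$. Put $m=\lceil2\ln(K)/\Delta^2\rceil$. Let $\mathcal H$ be the event that $\hat\mu_{k_\star,s}\le\mu_\star+\Delta/2$ for all $s\ge m$. By Lemma 13, $\mathbb P(\mathcal H)\ge1-1/K$. On $\mathcal H$, let $Y'$ count the rounds with $K^2<t<\tau$ and $N_{k_\star}(t)\ge m$. Set $Y'=0$ outside $\mathcal H$.

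In a round counted by $Y'$, the leader has empirical mean above $h$, so it is suboptimal. A forced round then pulls a suboptimal arm. In a sampling round, Lemma 14 shows that the leader's sample exceeds $h$ with probability at least $1/20$, while a sample of $k_\star$ does so with probability at most $1/K$. Hence $\mathbb EY\ge\mathbb EY'/40$.

On $\mathcal H\cap\{\tau>T\}$ we have $Y+Y'\ge T-K^2-m$. Therefore
$$41\,\mathbb EY\ge\Big(\frac12-\frac1K\Big)(T-K^2-m)\ge\frac T4\ge\frac{K^2\ln g}{4\Delta^2}.\qquad∎$$

### 3.4 Proof of Theorem 3(b)

Following Combes and Proutiere (2014) and Trinh et al. (2020), we separate the rounds according to whether $k_\star$ leads. Among the sampling rounds with a suboptimal leader $k$, let $H_+$ count those with $\hat\mu_k(t)>\mu_k+\Delta/2$, and let $H_-$ count the others. Appendix D proves the following bounds.

**Lemma 10.** *The regret incurred in rounds led by $k_\star$ is at most $(1+\epsilon)\kappa(\mu)\ln T+O(K/(\epsilon^3\Delta))$.*

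**Lemma 11.** $\mathbb EH_+=O(K^2\ln(g)/\Delta^2)$.

**Lemma 12.** $\mathbb EH_-=O(K^2/\Delta^2)$.

Since $\gamma\ge2$, each arm leads at least as many sampling rounds as forced rounds. The initialization and the rounds with a suboptimal leader therefore cost at most
$$4\Delta\,\big(K^2+2\,\mathbb EH_++2\,\mathbb EH_-\big)=O(K^2\ln(g)/\Delta).$$
Adding Lemma 10 completes the proof. ∎

## 4. Related Work on Finite-Time Guarantees

Leader exploration comes from the OSUB algorithm of Combes and Proutiere (2014). Paladino et al. (2017) combined it with Thompson Sampling. Trinh et al. (2020) showed that rank-one bandits are unimodal and that any $\gamma\ge2$ suffices for asymptotic optimality.

Later work removed the forced rounds. Saber et al. (2020) did so for index policies, with explicit additive terms that are polynomial in the number of arms and in the inverse gaps. Yang et al. (2021) studied UTS with neither forcing nor initialization. Their stated additive term is of order at least $K^2/\Delta^2$ on our instances. By comparing upper bounds, they argue that removing the forced rounds does no harm. Theorem 3 shows that, when the initialization is kept, removing them costs a factor of order $\ln K$. We know of no earlier lower bound on the additive term of UTS beyond the trivial cost of its initialization, which is $O(K^2\Delta)$ here.

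For rank-one bandits, the finite-time bounds that are linear in $K$ come from elimination methods (Katariya et al., 2017a,b; Zimmert and Seldin, 2018). These methods pool observations along lines, whereas UTS estimates each entry separately. Zimmert and Seldin also pointed out, for dueling bandits, that additive terms in known upper bounds can dominate up to exponential horizons.

For $N$ unstructured arms, Agrawal and Goyal (2017) proved an $\Omega(\sqrt{NT\ln N})$ lower bound for Thompson Sampling with Gaussian priors. Jin et al. (2023) showed that mixing in sufficiently many greedy steps makes Thompson Sampling minimax optimal. Theirs is the closest precedent for the benefit of forcing shown here.

Inequality (7) below is due to Agrawal and Goyal (2013), and Lemma 10 follows their analysis. Saturated arms were introduced by Kaufmann et al. (2012).

## 5. Conclusion

On nearly flat rank-one instances, the best constant in the regret bound of UTS is of order $K^2\ln(\min\{\gamma,K\})/\Delta$. The choice $\gamma=2$ is thus optimal up to a universal factor, but no choice of $\gamma$ gives a constant linear in $K$.

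Our universal constants are large and unoptimized, so the theorem describes growth in $K$ and makes no prediction for small matrices. The lower bound uses the initial pull of each arm to handle lines of depth zero. It also uses that at most half of the rounds are forced. We leave open what happens without the initialization, or when sampling rounds are made rare.

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson Sampling. AISTATS, 2013. arXiv:1209.3353.
- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson Sampling. *Journal of the ACM*, 2017.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. ICML, 2014.
- T. Jin, X. Yang, X. Xiao and P. Xu. Thompson Sampling with less exploration is fast and optimal. ICML, 2023.
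- R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade and Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017a.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade and Z. Wen. Bernoulli rank-1 bandits for click feedback. IJCAI, 2017b.
- E. Kaufmann, N. Korda and R. Munos. Thompson Sampling: an asymptotically optimal finite-time analysis. ALT, 2012.
- S. Paladino, F. Trovò, M. Restelli and N. Gatti. Unimodal Thompson Sampling for graph-structured arms. AAAI, 2017.
- H. Saber, P. Ménard and O.-A. Maillard. Forced-exploration free strategies for unimodal bandits. arXiv:2006.16569, 2020.
- C. Trinh, E. Kaufmann, C. Vernade and R. Combes. Solving Bernoulli rank-one bandits with Unimodal Thompson Sampling. ALT, 2020. arXiv:1912.03074.
- L. Yang, Z. Li, Z. Hu, S. Ruan, S. Li, G. Pan and H. Chen. Thompson Sampling for unimodal bandits. arXiv:2106.08187, 2021.
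- J. Zimmert and Y. Seldin. Factored bandits. NeurIPS, 2018.

## Appendix A. Standard Results

**Lemma 13** (maximal Hoeffding inequalities). *For $m,x>0$,*
$$\mathbb P\big(\exists s\le m:\ s(\hat\mu_{a,s}-\mu_a)\ge x\big)\le e^{-2x^2/m},\qquad\mathbb P\big(\exists s\ge m:\ \hat\mu_{a,s}-\mu_a\ge x\big)\le e^{-2mx^2}.$$
*The same bounds hold for downward deviations.*

Both follow from Ville's inequality for the supermartingale $\exp(\beta s(\hat\mu_{a,s}-\mu_a)-s\beta^2/8)$, with $\beta=4x/m$ and $\beta=4x$ respectively.

**Lemma 14** (binomial and Beta tails). *Let $s\ge1$, $x\in\{0,1/s,\dots,1\}$ and $y\in[1/5,4/5]$.*

1. *Both $\mathbb P(\mathrm{Bin}(s,y)\le sx)$ and $\mathbb P(\mathrm{Bin}(s,y)\ge sx)$ are at least $\frac14e^{-7s(x-y)^2}$.*
2. *If $\hat\mu_{a,s}=x$, then $p_{a,s}(y)\ge\frac1{20}e^{-7s(y-x)_+^2}$.*
3. *If $\hat\mu_{a,s}=x\le y$, then $p_{a,s}(y)\le e^{-s\,\mathrm{kl}(x,y)}\le e^{-2s(y-x)^2}$.*

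*Proof.* An integer mean of a binomial law is also a median (Kaas and Buhrman, 1980). So either event $F$ in the first claim has probability at least $1/2$ under the parameter $x$. By Cauchy–Schwarz,
$$\frac14\le\mathbb P_x(F)^2\le\mathbb P_y(F)\Big(1+\frac{(x-y)^2}{y(1-y)}\Big)^s\le\mathbb P_y(F)\,e^{7s(x-y)^2}.$$

The Beta–binomial identity gives $p_{a,s}(y)=\mathbb P(\mathrm{Bin}(s+1,y)\le sx)$. This lies between $(1-y)q$ and $q$, where $q=\mathbb P(\mathrm{Bin}(s,y)\le sx)$. The second claim follows from the first when $y>x$, and from $q\ge1/2$ when $y\le x$. The third is Chernoff's bound for $q$. ∎

**Lemma 15** (Agrawal and Goyal, 2013, Lemma 4 of the arXiv version). *Let $0<d<\mu_b$. The quantity $\mathbb E[1/p_{b,s}(\mu_b-d)]-1$ is at most $3/d$ for $s<8/d$. For $s\ge8/d$, it is*
$$O\Big(e^{-d^2s/2}+\frac{e^{-s\,\mathrm{kl}(\mu_b-d,\mu_b)}}{(s+1)d^2}+\frac1{e^{d^2s/4}-1}\Big).$$

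Define $\Phi_b(d)=\sum_{s\ge1}\big(1/p_{b,s}(\mu_b-d)-1\big)$. Summing Lemma 15 over $s$ and using Pinsker's inequality gives
$$\mathbb E\,\Phi_b(d)=O\big(d^{-2}\ln(1/d)\big)\qquad\text{for }d\le1/8.$$

## Appendix B. Proofs of Lemmas 5, 6 and 7

**Proof of Lemma 5.** Work on $E_t$, conditionally on $\mathcal G_t$. Let $q$ be the probability that all samples other than that of $b_t$ are at most $y_t$. Then all samples are at most $y_t$ with probability $(1-p_t)q$, and $b_t$ is pulled with probability at least $p_tq$. Thus
$$\mathbb P(\text{all samples}\le y_t\mid\mathcal G_t)\le\Big(\frac1{p_t}-1\Big)\mathbb P(A(t)=b_t\mid\mathcal G_t).\tag{7}$$

If a saturated arm is pulled, then either all samples are at most $y_t$, or some saturated arm in the cross has a sample above $y_t$. The second event has probability at most $2K^{-4}$. Summing over $t$ gives
$$\mathbb EV\le\mathbb EW+2K^{-4}\,\mathbb E[U+V].$$
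Since $V\le T$ is bounded, we can rearrange to obtain the claim. The reward sequences are $\mathcal G_t$-measurable, so the argument also holds conditionally on them. ∎

**Proof of Lemma 6.** Consider the event
$$\hat\mu_{b,s}\ge\mu_b-\frac14\sqrt{\frac{\ln(Kn/s)}s}\qquad\text{for all }s\le n.$$
For $s\in(n2^{-j-1},n2^{-j}]$, we have $s\ln(Kn/s)\ge n2^{-j-1}\ln(K2^j)$. By Lemma 13, a violation in this range has probability at most $(K2^j)^{-1/16}$. The sum over $j\ge0$ is at most $24K^{-1/16}$.

On this event, $\mu_b+2z_n-\hat\mu_{b,s}\le0.26\sqrt{\ln(Kn/s)/s}$. Since $7\cdot0.26^2<1/2$, Lemma 14 gives
$$\frac1{p_{b,s}(\mu_b+2z_n)}\le20\sqrt{Kn/s}.$$
The sum over $s\le n$ is at most $40\sqrt K\,n$. ∎

**Proof of Lemma 7.** Note that $Bnz_n^2/2=12.5\ln K$. By Lemma 13, with probability at least $1-K^{-10.5}$ we have $\hat\mu_{a,s}\le\mu_a+z_n/2$ for all arms $a$ and all $s\ge Bn$. Condition on reward sequences with this property, and fix an $n$-regular arm $b$.

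Put $y=\mu_\star+z_n$. The upper bound on $n$ gives $z_n\ge4\Delta$, so $y\le\mu_b+2z_n$. By Lemma 14, every arm in $\mathcal S_t=\{a:N_a(t)\ge Bn\}$ has $p_{a,N_a(t)}(y)\le K^{-12.5}$.

Write $D=D_b(n)$ and fix an integer $j\ge0$. Let $E_t$ be the event that $t$ is a sampling round, $b$ lies in the cross of $L(t)$, $N_b(t)<n$, and at least $j$ earlier rounds are counted by $D$.

Apply Lemma 5 with $b_t=b$ and $y_t=y$. Here $V=(D-j)_+$, while $U\le BK^2n$ and $W\le40\sqrt K\,n$. Both $U$ and $W$ vanish unless $D\ge j$. Hence
$$\mathbb E(D-j)_+\le81\sqrt K\,n\;\mathbb P(D\ge j).$$
By Markov's inequality,
$$\mathbb P\big(D\ge j+\lceil162\sqrt K\,n\rceil\big)\le\tfrac12\,\mathbb P(D\ge j).$$
Iterating gives $\mathbb P(D\ge K^{3/4}n)\le2^{-\lfloor K^{1/4}/163\rfloor}$. A union bound over $b$ concludes. ∎

## Appendix C. Proof of Lemma 8

Let $d=h-\mu_a\in[\Delta,5\Delta]$, and let $X_s=s(\hat\mu_{a,s}-h)$. This random walk has increments $\xi\in[-1,1]$ with $\mathbb E\xi=-d$ and $\mathbb E\xi^2\ge3/16$. Put $w=dM+\sqrt M$. We keep the walk positive on $[n,M]$ in three stages. Below, $c',C'>0$ are universal.

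*Being at or above $\sqrt n/4$ at time $n$.* Let $x=\lceil hn+\sqrt n/4\rceil/n$. Then $x\le1$, since $h\le3/4$, and $0\le x-\mu_a\le d+5/(4\sqrt n)$. By Lemma 14,
$$\mathbb P(X_n\ge\sqrt n/4)\ge c'e^{-14nd^2}.$$

*Reaching $[w,\infty)$ before $(-\infty,0]$.* This is immediate if $X_n\ge w$. Otherwise, let $\beta=16d\le1$. Since $e^t\ge1+t+t^2/3$ on $[-1,1]$,
$$\mathbb Ee^{\beta\xi}\ge1-\beta d+\beta^2/16=1.$$
So $e^{\beta X_s}$ is a submartingale. By optional stopping, the walk leaves $(0,w)$ at the top with probability at least
$$\frac{e^{\beta X_n}-1}{e^{\beta(w+1)}-1}\ge\frac{\sqrt n}{4(w+1)}\,e^{-\beta(w+1)}\ge c'\sqrt{n/M}\;e^{-C'Md^2}.$$
The last step uses $w+1\le\sqrt M\,(d\sqrt M+2)$.

*Staying positive.* From a level of at least $w$, the walk stays positive for the next $M$ steps unless its centered partial sums reach $-\sqrt M$. By Kolmogorov's inequality, the latter has probability at most $1/4$.

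The strong Markov property lets us multiply the three bounds. The lemma follows from $n\le M$ and $d\le5\Delta$. ∎

## Appendix D. Proofs of Lemmas 10, 11 and 12

### D.1 Proof of Lemma 10

Only sampling rounds incur regret when $k_\star$ leads. Let $\eta=\epsilon/22$ and $y=\mu_\star-\eta\Delta$. By (7), the expected number of such rounds in which all samples are at most $y$ is at most
$$\mathbb E\,\Phi_{k_\star}(\eta\Delta)=O\big(\sqrt K/(\epsilon^3\Delta^2)\big).$$

In the other such rounds, the pulled arm has a sample above $y$. Fix $a\ne k_\star$ in the cross of $k_\star$, and let $x=\mu_a+\eta\Delta$. We split the pulls of $a$ in these rounds into three groups.

- Those with $\hat\mu_a(t)>x$ number at most $\sum_{s\ge1}e^{-2s\eta^2\Delta^2}\le1/(2\eta^2\Delta^2)$ in expectation.
- Those with $N_a(t)\le\ln T/\mathrm{kl}(x,y)$ number at most $\ln T/\mathrm{kl}(x,y)$.
- In all remaining cases, $\theta_a>y$ has conditional probability at most $1/T$ by Lemma 14. These pulls number at most one in expectation.

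On $[\mu_a,\mu_\star]^2$, both partial derivatives of $\mathrm{kl}$ are bounded in absolute value by $16\Delta_a/3\le32\Delta/3$. Since $\mathrm{kl}(\mu_a,\mu_\star)\ge2\Delta^2$,
$$\mathrm{kl}(x,y)\ge(1-11\eta)\,\mathrm{kl}(\mu_a,\mu_\star)\ge\frac{\mathrm{kl}(\mu_a,\mu_\star)}{1+\epsilon}.$$
Multiplying by the gaps and summing over the $2K-2$ choices of $a$ proves the lemma. ∎

### D.2 Proof of Lemma 11

Let $E_t\in\mathcal G_t$ be any events on which round $t$ is counted by $H_+$, and let $0<z\le1/20$. Apply Lemma 5 with
$$b_t=L(t),\qquad y_t=\min\{\hat\mu_{L(t)}(t),3/4\}+z,$$
$$\mathcal S_t=\{a:\ N_a(t)\ge3\ln(K)/z^2,\ \hat\mu_a(t)\le3/4\}.$$
On $E_t$ we have $y_t\in[1/4,4/5]$. The leader has the largest empirical mean, so every saturated arm has empirical mean at most $y_t-z$. Lemma 14 then verifies the hypothesis of Lemma 5 and gives $1/p_t\le20e^{7N_{L(t)}(t)z^2}$.

The expected number of pulls of arms whose empirical mean exceeds $3/4$ is at most $K^2\sum_{s\ge1}e^{-s/8}\le8K^2$. Thus $\mathbb EU=O(K^2\ln(K)/z^2)$, and
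$$\mathbb E\sum_t\mathbb 1\{E_t\}\le O\Big(\frac{K^2\ln K}{z^2}\Big)+40\,\mathbb E\sum_t\mathbb 1\{E_t,\,A(t)=L(t)\}\,e^{7N_{L(t)}(t)z^2}.\tag{8}$$

**Case 1: $\ln\gamma>10^{-7}\ln K$.** Apply (8) to all rounds counted by $H_+$, with $z=\Delta/6$. Each arm is pulled at most once with a given sample count. The last expectation in (8) is therefore at most
$$\sum_a\sum_{s\ge1}\mathbb P(\hat\mu_{a,s}>\mu_a+\Delta/2)\,e^{s\Delta^2/4}\le K^2\sum_{s\ge1}e^{-s\Delta^2/4}\le\frac{4K^2}{\Delta^2}.$$
Since $\ln K=O(\ln g)$ in this case, the claim follows.

**Case 2: $\ln\gamma\le10^{-7}\ln K$.** Now $g=\gamma$. Let $n=\lceil2\ln(\gamma)/\Delta^2\rceil$, which lies in the range of Lemma 7. Every round counted by $H_+$ belongs to one of four groups.

1. *The leader has at least $n$ samples.* Because of forcing, an arm leads at most $\gamma$ rounds with any given sample count. This group has expected size at most $\gamma K^2\sum_{s\ge n}e^{-s\Delta^2/2}=O(K^2/\Delta^2)$.

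2. *The round is not $n$-heavy.* There are at most $BK^2n$ such rounds.

3. *The round is among the first $Kn$ rounds that are $n$-heavy and have their leader in the row of $L(t)$.* Summing over rows, there are at most $K^2n$ such rounds.

4. *The leader has fewer than $n$ samples, and at least $Kn$ earlier $n$-heavy rounds had their leader in its row.* This condition is $\mathcal G_t$-measurable. It implies that the leader $k$ has $D_k(n)\ge Kn$. For a fixed $k$, Lemmas 6 and 7 bound the probability of that event by $25K^{-1/16}$.

   Apply (8) to this group with $z=z_n$. The first term is $O(K^2n)$. Since $e^{7nz_n^2}\le K^{1/16}$, the last expectation is at most $K^2\cdot25K^{-1/16}\cdot nK^{1/16}=25K^2n$.

Hence $\mathbb EH_+=O(K^2n)=O(K^2\ln(g)/\Delta^2)$. ∎

### D.3 Proof of Lemma 12

Let $\nu=\lceil\Delta^{-2}\rceil$, and let $b_\lambda$ be the best arm of the line $\lambda$. Say that a sampling round is *charged to $\lambda$* if its leader lies in $\lambda$ and has empirical mean at most $\mu_{b_\lambda}-\Delta/2$. In such a round, every arm has empirical mean at most $\mu_{b_\lambda}-\Delta/2$.

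Consider a round counted by $H_-$. If its leader is outside the cross of $k_\star$, then by Definition 2 the round is charged to both lines through the leader. Otherwise, it is charged to the best row or to the best column.

**A sample threshold for each line.** Fix $\lambda$ and write $b=b_\lambda$. Let $\sigma$ be the least number of the form $2^r\nu$, with $r\ge0$ an integer, such that $\hat\mu_{b,s}>\mu_b-\Delta/2$ for all $s\ge\sigma$. In every round charged to $\lambda$, we have $N_b(t)<\sigma$. By Lemma 13, $\mathbb P(\sigma>2^r\nu)\le e^{-2^{r-1}}$, so $\mathbb E\sigma=O(\nu)$.

Call $\lambda$ *tame* if $b$ is $\sigma$-regular. With $r_1=\lceil\log_2\ln K\rceil$, Lemma 6 and a union bound give
$$\mathbb P(\lambda\text{ is not tame})\le24(r_1+1)K^{-1/16}+K^{-1/2}\le1/\ln K.$$
Define
$$(m_\lambda,y_\lambda)=\begin{cases}(B\sigma,\ \mu_b+2z_\sigma)&\text{if }\lambda\text{ is tame},\\(40\nu\ln K,\ \mu_b-\Delta/4)&\text{otherwise.}\end{cases}$$
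These quantities depend only on the reward sequences, and $\mathbb Em_\lambda=O(\nu)$.

**Pulls above the threshold.** Apply Lemma 5 to the rounds charged to $\lambda$, with $b_t=b$, $y_t=y_\lambda$ and $\mathcal S_t=\{a:N_a(t)\ge m_\lambda\}$. In both cases its hypothesis follows from Lemma 14, because all empirical means are at most $\mu_b-\Delta/2$. We have
$$U\le K^2m_\lambda,\qquad W\le40\sqrt K\,\sigma+\Phi_b(\Delta/4).$$
By Lemma 15 and (1), $\mathbb EV=O(\sqrt K\,\nu)$. Summing over the $2K$ lines, these rounds contribute $O(K^{3/2}\nu)$ to $\mathbb EH_-$.

**Pulls below the threshold.** In every remaining round counted by $H_-$, the pulled arm has fewer than $m_\lambda$ samples for each line $\lambda$ to which the round is charged.

If the leader is outside the cross of $k_\star$, the pulled arm lies in one of these lines. There are at most $K\sum_\lambda m_\lambda$ such rounds.

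If the leader is in that cross, the number of such rounds is at most $K^2(m_{\lambda_1}+m_{\lambda_2})$, where $\lambda_1$ and $\lambda_2$ are the best row and the best column.

Both bounds have expectation $O(K^2\nu)$, which proves the lemma. ∎
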